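# Gene Regulatory Network Inference by Early Stopping: OTTER's Gradient Flow Is Minimax Optimal, Its Solutions Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A gene regulatory network is a bipartite graph that is mostly seen through two noisy projections and a noisy initial guess. OTTER infers it by gradient descent on a non-convex objective that fits both projections. Its known guarantees assume exact projections or an initial guess that is aligned with a solution. Here, we analyze OTTER's gradient flow with Gaussian noise in all three inputs. We consider well-conditioned networks and noise that is at most a small constant relative to the signal in operator norm. If the singular values are evenly spread, the flow attains the minimax error at an explicit stopping time, up to a constant factor. This holds even against methods that know the singular values. For arbitrary spectra we lose at most a small power of the ratio of the noise levels, and no spectral gap is needed. Early stopping is essential: the flow almost surely converges to a global minimizer, but all global minimizers are nearly orthogonal to the true network once the noise per entry is large compared with the spacing of the singular values. The proof identifies the flow as a nonlinear heat equation whose linear part is relaxed graph matching.

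## 1 Introduction

Transcription factors (TFs) control the expression of genes, and changes in this control accompany many diseases. The relationships between $n$ TFs and $m$ genes form a weighted bipartite network $W\in\mathbb R^{n\times m}$. Few of its rows can be measured directly, but three kinds of indirect evidence are widely available. Protein-protein interactions provide a matrix $P\approx WW^\top$, gene co-expression provides $C\approx W^\top W$, and sequence motifs provide a guess $W_0\approx W$. PANDA [12] combines them by message passing. Weighill et al. [23] distilled this idea into OTTER, a least squares fit of both projections, which they solve by a spectral method or by gradient descent from $W_0$.

They characterize the minimizers of OTTER, prove a recovery guarantee for exact $P$ and $C$, and integrate the gradient flow when $W_0$ has the same singular vectors as a minimizer. Noisy data meet neither assumption. Their experiments also pose a puzzle. With noisy projections, a fixed number of gradient steps gives a better network than the spectral solution closest to $W_0$. Why does gradient descent work, and could any other method do substantially better?

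We answer both questions in the noise model of their synthetic experiments. The gradient flow passes the true network at the statistically optimal distance, and then converges to a solution that is nearly orthogonal to it.

As an example, let $m=2n$ and let the edge weights be independent and centered with variance one. Let the noise have standard deviation $\sigma_0$ in the guess and $\sigma$ in the projections, where $n^{-1/2}\ll\sigma\le\sigma_0\le c$ for a small constant $c$. The relative squared error starts at $\sigma_0^2$. It falls to order $\sigma\sigma_0$, which is the minimax rate. In the limit it is at least $1-o(1)$.

**Contributions** 1) We prove a recovery guarantee for OTTER's gradient flow with noise in $P$, $C$, and $W_0$ (Thm. 1). 2) We prove a matching lower bound for all inference methods (Thm. 2). 3) We show that the flow solves OTTER almost surely, and that every solution fails already under weak noise (Thm. 3). 4) We relate the flow to relaxed graph matching and prove a deterministic stability estimate that depends neither on the dimension nor on spectral gaps (Prop. 4).

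**Related work** Early stopping is well understood for least squares, where the flow is a linear filter [2, 21]. In non-convex factorization it is known to isolate a low-rank signal [14], and transient recovery of a single direction is studied in [9]. At extensive rank, Bodin and Macris [6] and Martin et al. [20] follow flows that fit one Gram matrix. They measure the error of that Gram matrix, since its factor is not identifiable. Our target is the factor itself, including order $n^2$ rotational degrees of freedom along which the Hessian is nearly degenerate.

The rotational part of OTTER's flow turns out to be a perturbation of Brockett's double-bracket flow [8], and the first half of Thm. 3 adapts Brockett's sorting argument. Recent noise bounds for double-bracket flows involve an inverse spectral gap [18], which is too large in our regime. We instead transfer ideas from the harmonic map heat flow with small oscillation [16], treating commutators as derivatives as is customary in operator theory [1].

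The insight that eigenvectors with nearby eigenvalues should be matched softly is due to Fan et al. [11]. Covariance matrices are aligned by permutations in [13] and by rotations, with some paired data, in [3]. Our lower bound is an equivariant information inequality in the spirit of Wahl [22]. The second half of Thm. 3 is an elementary instance of eigenvector delocalization under weak noise, for which [4] gives much finer results in the symmetric case. We know of no earlier recovery guarantee for OTTER with noisy projections.

## 2 Theoretical framework

We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the operator norm. Let $2\le n\le m$, and let the true network $W^*\in\mathbb R^{n\times m}$ have singular values $d_1\ge\dots\ge d_n>0$. As in [23, Sec. 4.1], we observe

$$W_0=W^*+\sigma_0N_0,\qquad P=(W^*+\sigma N_p)(W^*+\sigma N_p)^\top,\qquad C=(W^*+\sigma N_c)^\top(W^*+\sigma N_c).\tag{1}$$

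Here $\sigma,\sigma_0>0$, and $N_0,N_p,N_c$ are independent with iid standard normal entries. With equal weights on both projections, the OTTER objective is

$$f(W)=\tfrac18\|WW^\top-P\|^2+\tfrac18\|W^\top W-C\|^2+\tfrac\gamma2\|W\|^2,\qquad\gamma\ge0.\tag{2}$$

We denote its set of global minimizers by $\mathcal S$. Its gradient flow is

$$\dot W=\tfrac12(PW+WC)-WW^\top W-\gamma W.\tag{3}$$

Let $\Pi$ be the orthogonal projector onto the range of $C$. We cover two initializations, each with its own relative noise level $\rho$:

- **(a)** $W(0)=W_0$, with $\rho=(\sigma_0\sqrt m+\sigma\sqrt m)/d_n$.
- **(b)** $W(0)=W_0\Pi$, with $\rho=(\sigma_0\sqrt n+\sigma\sqrt m)/d_n$.

The first is that of [23]. The second tolerates a much noisier guess when genes outnumber TFs.

The analysis is governed by a spectral resolution $\eta$, a stopping time $T$, and a number of resolution cells $L$:

$$\eta=\frac{d_n\sigma}{\sigma_0},\qquad T=\frac1{\eta^2},\qquad L=1+\frac{d_1-d_n}{\eta}.$$

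We call the spectrum *$\kappa$-regular* if no interval of length $\eta$ contains more than $\kappa n/L$ singular values. The optimal error will be

$$R=\sigma^2nm+\sigma_0^2\sum_{i<j}\min\Big\{1,\frac{\eta^2}{(d_i-d_j)^2}\Big\}.\tag{4}$$

Throughout, the constants $c_0,c_1,\dots$ and those hidden in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $\kappa$.

**Theorem 1.** *For every $\kappa\ge1$ there are $c_0,c_1>0$ with the following property. Assume*

$$d_1\le\kappa d_n,\qquad\sigma\le\sigma_0,\qquad0\le\gamma\le m\sigma^2,\qquad\rho\le c_0.\tag{5}$$

*Then, for either initialization, the flow (3) satisfies*

$$\mathbb E\|W(T)-W^*\|^2\lesssim L^{c_1\rho^2}R+d_n^2e^{-n/5}.$$

*If the spectrum is $\kappa$-regular, the factor $L^{c_1\rho^2}$ can be omitted.*

That factor is also bounded for every spectrum if $\rho^2\log L\le1$. The last term matters only for exponentially small $\sigma/d_n$. Repeated singular values are allowed.

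Eq. (4) has a simple reading. For each pair $i<j$, we have to learn a relative rotation between the corresponding left and right singular vectors. The projections measure it with squared error of order $\sigma^2d_n^2/(d_i-d_j)^2$, and the guess with squared error of order $\sigma_0^2$. At time $T$, the flow does as well in total as if it had picked the better source for every pair.

### 2.1 A lower bound for all inference methods

The next result holds for all spectra and noise levels. Set $d_j=0$ for $n<j\le m$ and define, for $i\le n$,

$$I_{ij}=\frac{d_i^2+d_j^2}{\sigma_0^2}+\frac{2(d_i-d_j)^2}{\sigma^2},\qquad\zeta_i=\sum_{j\le m,\ j\ne i}\frac1{I_{ij}}.$$

**Theorem 2.** *Let $\widehat W$ be any estimator based on $(W_0,P,C)$. It may depend on $\sigma,\sigma_0,d_1,\dots,d_n$. With the supremum taken over all networks with these singular values,*

$$\sup_{W^*}\mathbb E\|\widehat W-W^*\|^2\ge\sum_{i=1}^n\frac{d_i^2\,\zeta_i}{1+\zeta_i}.$$

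*Under (5), the right-hand side is $\gtrsim R$.*

Optimality thus refers to the spectrum at hand, rather than to a least favorable one. The risk of the flow depends on $W^*$ only through its singular values, so for the flow the lower bound holds at every single network.

### 2.2 The solutions of OTTER

We next ask what happens if we do not stop.

**Theorem 3.** *For all $W^*$, $\sigma,\sigma_0>0$, and $\gamma\ge0$, almost surely every local minimizer of (2) is global, and the flow converges to a point of $\mathcal S$ from either initialization. Moreover,*

$$\mathbb E\min_{W\in\mathcal S}\frac{\|W-W^*\|^2}{\|W^*\|^2}\ge1-e\,\frac{d_1^2}{d_n^2}\sqrt{\frac1n+\frac{d_1-d_n}{n\sigma}}.$$

*The same bound holds for the minimum over the linear span of $\mathcal S$.*

For large well-conditioned networks, the bound tends to one when $\sigma$ is much larger than the mean spacing $(d_1-d_n)/n$. No rule for selecting a solution can help then, even if it has access to $W^*$. This includes the spectral method.

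## 3 Relation to inexact graph matching

We now describe the mechanism behind Thm. 1. All proofs are given in the supplement.

The model and the flow are equivariant under rotations on both sides. They are also equivariant under dividing $W^*,\sigma,\sigma_0,\sqrt\gamma$ by $d_n$ and multiplying time by $d_n^2$. We may therefore assume $W^*=[D\ \ 0]$ with $D=\operatorname{diag}(d_i)$ and $d_n=1$, so that $T=\sigma_0^2/\sigma^2$.

Put $W_c=W^*+\sigma N_c$ and $Q=(W_cW_c^\top)^{-1/2}W_c$. Then $\Pi=Q^\top Q$ and $C=Q^\top W_cW_c^\top Q$. We split $W=XQ+Y$ with $X=WQ^\top$ and $Y=W(I-\Pi)$. With $A^2=P-\gamma I$ and $B^2=W_cW_c^\top-\gamma I$, Eq. (3) becomes

$$\dot X=\tfrac12(A^2X+XB^2)-(XX^\top+YY^\top)X,\qquad\dot Y=\big(\tfrac12(A^2-\gamma I)-XX^\top-YY^\top\big)Y.\tag{6}$$

We study this system for arbitrary positive definite $A,B$ and arbitrary initial values $X_0\in\mathbb R^{n\times n}$, $Y_0\in\mathbb R^{n\times m}$. Write $X=\Sigma O$ with $\Sigma$ positive definite and $O$ orthogonal, and define

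$$\delta Z=AZ-ZB,\qquad E=\tfrac12(OBO^\top-A),\qquad F=\Sigma-A-E.$$

Thus $O$ is a relaxed matching of $A$ and $B$, and $E$ is its mismatch. We will show that, near the truth,

$$\dot O=-\tfrac12\delta^2O+\text{terms quadratic in }(E,F,Y).$$

The linear part is the gradient flow of $\frac14\|AO-OB\|^2$. This is the relaxed quadratic assignment objective of [23, Sec. 3], applied to the square roots of the projections. Since $\delta$ behaves like a derivative, the linear part is also a heat equation. This gives polynomial decay of the mismatch without a spectral gap.

**Proposition 4.** *There is $c_2>0$ such that the following holds. Let $\tilde D=\operatorname{diag}(\tilde d_i)$ with $1\le\tilde d_i\le2\kappa$, let $\gamma\ge0$, and let $T\ge1$ be arbitrary. Assume*

$$|A-\tilde D|,\ |B-\tilde D|\le\varepsilon,\qquad|X_0-\tilde D|+|Y_0|\le r,\qquad\varepsilon\sqrt T\le r\le c_2.$$

*Then for all $t\le T$ the matrix $X_t$ is invertible and*

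$$|O_t-I|\lesssim r,\qquad|E_t|\lesssim\frac r{\sqrt{1+t}},\qquad|F_t|\lesssim\frac r{1+t},\qquad|Y_t|\le re^{-t/4}.$$

*Furthermore, $\int_0^t|F_u|\,du\lesssim r+\int_0^t|E_u|^2du$.*

This holds for arbitrary perturbations and keeps the flow near the truth. To see that the flow also removes random noise, we bound its sensitivity to the inputs. Let $\mathcal J_t$ be the Jacobian of $(X_t,Y_t)$ with respect to $(X_0/\sigma_0,\ Y_0/\sigma_0,\ A^2/\sigma,\ B^2/\sigma)$.

**Proposition 5.** *Under the assumptions of Prop. 4 with $T=\sigma_0^2/\sigma^2$, there is $c_3$ such that $\Lambda_t=\exp\big(c_3\int_0^t|E_u|^2du\big)$ satisfies*

$$|\mathcal J_t|^2\lesssim\Lambda_t\sigma_0^2\quad(t\le T),\qquad\|\mathcal J_T\|^2\lesssim\Lambda_T\Big(\sigma^2nm+\sum_{i<j}\min\Big\{\sigma_0^2,\frac{\sigma^2}{(\tilde d_i-\tilde d_j)^2}\Big\}\Big).$$

It is crucial that the mismatch enters $\Lambda_t$ quadratically, since our bound on $\int_0^T|E_u|\,du$ grows like $\sqrt T$. Thm. 1 then follows from the Gaussian Poincaré inequality, which controls the variance, and a sign symmetry, which controls the bias.

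## 4 Synthetic networks

We illustrate the results for independent edge weights. This includes Gaussian weights on a random support of fixed density.

**Corollary 6.** *Let $W^*$ have iid entries from a fixed law with mean zero, variance one, and finite moments of all orders. Let $2n\le m\le n^a$ for a fixed $a$, let $0\le\gamma\le m\sigma^2$, and put $\rho_0=\sigma_0\sqrt{n/m}$. Assume $\sigma\le\rho_0\le c$ for a small absolute constant $c$, and $\sigma\sqrt n\to\infty$. Then, with probability tending to one over $W^*$, the flow with initialization (b) satisfies*

$$\frac{\mathbb E\|W(T)-W^*\|^2}{\|W^*\|^2}\asymp\sigma\rho_0,\qquad\frac{\mathbb E\|W(\infty)-W^*\|^2}{\|W^*\|^2}\ge1-o(1).$$

*The first rate is minimax among networks with the singular values of $W^*$.*

For comparison, the relative squared error of $W_0$ is about $\sigma_0^2$, which may diverge if $m\gg n$. That of $W_0\Pi$ is at least $(1-o(1))\rho_0^2$. The flow gains the further factor $\sigma/\rho_0$ by matching the two projections.

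## 5 Discussion

In this model, OTTER is useful because of its trajectory. The objective does not contain $W_0$, so the guess can enter a solution only through a choice of signs. Noise mixes neighboring eigenvectors, and signs cannot undo this. The flow at time $T$ still relies on the guess wherever the projections are uninformative. This offers an explanation for the advantage of gradient descent observed in [23], and it suggests treating the number of steps as a central tuning parameter.

The guarantee has limits. It concerns gradient flow rather than ADAM, and Gaussian noise of equal size in both projections. It requires a bounded condition number, which excludes networks with a dominant singular value, such as dense binary ones. We do not determine the largest admissible $\rho$, and we do not know whether the factor $L^{c_1\rho^2}$ is needed for irregular spectra.

# Supplement

## A Tools

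We write $[U,V]=UV-VU$ and $\{U,V\}=UV+VU$. In a matrix identity, $O(x)$ is a matrix of operator norm $\lesssim x$. We use four standard facts.

**(T1)** On symmetric matrices with spectrum in a fixed compact subinterval of $(0,\infty)$, the maps $M\mapsto M^{\pm1/2}$ are Lipschitz in both norms, uniformly in the dimension. This follows from $M^{-1/2}=\frac1\pi\int_0^\infty(M+xI)^{-1}x^{-1/2}dx$ and the resolvent identity. Hence both polar factors are Lipschitz on matrices whose singular values lie in such an interval.

**(T2)** A real-analytic path of Hermitian matrices has real-analytic eigenvalues and a real-analytic orthonormal eigenbasis (Rellich's theorem [15, Ch. II]). Solutions of (6) and their Jacobians are real-analytic in time.

**(T3)** Let $\Phi$ be an $a$-Lipschitz, vector-valued function of a standard Gaussian vector. Then $\mathbb E\|\Phi-\mathbb E\Phi\|^2\le\mathbb E\|\nabla\Phi\|^2$. If $\Phi$ is real-valued, then $\mathbb P(\Phi-\mathbb E\Phi>au)\le e^{-u^2/2}$ [7]. With probability at least $1-2e^{-n/2}$, all singular values of an $n\times m$ standard Gaussian matrix with $n\le m$ lie within $2\sqrt n$ of $\sqrt m$ [10].

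**(T4)** The gradient flow of a coercive polynomial converges to a critical point [19]. For Lebesgue-almost every initial value, the Hessian at the limit is positive semi-definite. This is the theorem of [17] on unstable fixed points of a local diffeomorphism, applied to the time-one map.

## B Proof of Proposition 4

**Step 1: two semigroups.** The map $\delta$ is self-adjoint, and $e^{ix\delta}Z=e^{ixA}Ze^{-ixB}$ preserves the operator norm. Let $\mathcal T_t=e^{-t\delta^2/2}$. For a standard normal $\xi$,

$$\mathcal T_t=\mathbb E\,e^{i\sqrt t\xi\delta},\qquad\sqrt t\,\delta\mathcal T_t=-i\,\mathbb E\,\xi e^{i\sqrt t\xi\delta}.$$

Since also $|\delta Z|\lesssim|Z|$, we obtain

$$|\mathcal T_tZ|\le|Z|,\qquad|\delta\mathcal T_tZ|\lesssim(1+t)^{-1/2}|Z|.\tag{7}$$

For $\mathcal LZ=\{A,Z\}$, write

$$e^{-t\mathcal L^2/2}=e^{9t/8}\,e^{-3t\mathcal L/2}\,e^{-t(\mathcal L-3/2)^2/2}.$$

The last factor is again an average of isometries. The middle factor contracts by $e^{-9t/4}$, because $A\succeq\frac34I$. Hence

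$$|e^{-t\mathcal L^2/2}Z|\le e^{-t}|Z|.\tag{8}$$

We also record that, for orthogonal $Z$ and $J=ZBZ^\top-A$, direct expansion gives

$$\delta Z=-JZ,\qquad\delta^2Z=(J^2-[A,J])Z.\tag{9}$$

In particular, $|\delta O|=2|E|$.

**Step 2: the flow in polar coordinates.** By (T1), $|O_0-I|+|E_0|+|F_0|\lesssim r$. Let $M$ be a large constant and $c_2=M^{-2}$. Let $t_1\le T$ be maximal such that, up to time $t_1$, the matrix $X_t$ is invertible and

$$|E_t|\le Mr(1+t)^{-1/2},\qquad|F_t|\le Mr(1+t)^{-1}.\tag{10}$$

We work on $[0,t_1]$. Hidden constants will not depend on $M$, and we use $M^2r\le1$ freely.

Since $\Sigma=A+O(1/M)$, we have $\Sigma\succeq\frac12I$. For the same reason, the symmetric matrix that multiplies $Y$ in (6) is $\preceq-\frac14I$. Thus $|Y_t|\le re^{-t/4}$.

Put $S=A+E$, so that $A=S-E$, $OBO^\top=S+E$, and $\Sigma=S+F$. With $\Xi=\Sigma^2-S^2-E^2=\{S,F\}+F^2-E^2$, the two residuals are

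$$XX^\top-A^2=\Xi+\{S,E\},\qquad O(X^\top X-B^2)O^\top=\Xi-\{S,E\}.\tag{11}$$

Let $\Omega=\dot OO^\top$, which is antisymmetric. Multiplying the equation for $X$ by $O^\top$ gives

$$\dot\Sigma+\Sigma\Omega=-\tfrac12\{\Sigma,\Xi\}+\tfrac12[\Sigma,\{S,E\}]-YY^\top\Sigma.\tag{12}$$

Its antisymmetric part reads

$$\{\Sigma,\Omega\}=[\Sigma,\{S,E\}]+O(|Y|^2)=\{\Sigma,[\Sigma,E]\}+O(|E||F|+|Y|^2).$$

The inverse of $\{\Sigma,\cdot\}$ is $Z\mapsto\int_0^\infty e^{-x\Sigma}Ze^{-x\Sigma}dx$, which does not increase the operator norm. As $[\Sigma,E]=[A,E]+[F,E]$, we find

$$\Omega=[A,E]+O(|E||F|+|Y|^2).\tag{13}$$

By (9) with $Z=O$ and $J=2E$, this implies

$$\dot O=-\tfrac12\delta^2O+O(|E|^2+|E||F|+|Y|^2).\tag{14}$$

The symmetric part of (12), together with $\dot S=\frac12[\Omega,S+E]$, gives

$$\dot F=-\tfrac12\{\Sigma,\Xi\}+\tfrac12[\Omega,F-E]+O(|Y|^2)=-\tfrac12\mathcal L^2F+O(|E|^2+|F|^2+|Y|^2).$$

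Duhamel's formula, (8), and (10) now yield

$$|F_t|\lesssim re^{-t}+\int_0^te^{-(t-u)}\big(|E_u|^2+|F_u|^2+|Y_u|^2\big)du\lesssim\frac r{1+t}.\tag{15}$$

Integrating the first inequality in (15) proves the claimed bound on $\int_0^t|F_u|\,du$.

**Step 3: a smooth reference matching.** The bound on $|E|^2$ is not integrable in time, so (14) does not control $O-I$ directly. We use a maximum principle instead, relative to a smoothed version of the identity.

Let $U=\mathcal T_TI$. Since $|\delta I|\le2\varepsilon$ and $U-I=-\frac12\int_0^T\delta\mathcal T_u\delta I\,du$, Eq. (7) gives

$$|U-I|\lesssim\varepsilon\sqrt T,\qquad|\delta U|\lesssim\varepsilon,\qquad|\delta^2U|\lesssim\varepsilon/\sqrt T.$$

Let $\bar O$ be the orthogonal polar factor of $U$. The polar factor of $U(x)=e^{ix\delta}U$ is

$$e^{ix\delta}\bar O=\sum_{k\ge0}\binom{-1/2}k\big(U(x)U(x)^*-I\big)^kU(x).$$

We differentiate this series twice at $x=0$, using $|UU^\top-I|\le\frac12$. This gives $|\delta\bar O|\lesssim|\delta U|$ and $|\delta^2\bar O|\lesssim|\delta^2U|+|\delta U|^2$. Put $J=\bar OB\bar O^\top-A$. From (9) and $\varepsilon^2\le\varepsilon/\sqrt T$ we conclude

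$$|\bar O-I|\lesssim r,\qquad|J|\lesssim\varepsilon,\qquad|[A,J]|\lesssim\varepsilon/\sqrt T.\tag{16}$$

**Step 4: the maximum principle.** Let $V=O\bar O^\top$. Then $\dot V=\Omega V$ and $2E=V(A+J)V^\top-A$. Consequently $[A,V]=(VJV^\top-2E)V$. The product rule for commutators and (16) give $|[A,VJV^\top]|\lesssim\varepsilon|E|+\varepsilon/\sqrt T$. Hence (13) becomes

$$\Omega=\tfrac12[A,VAV^\top]+\Omega',\qquad|\Omega'|\lesssim\varepsilon|E|+\varepsilon/\sqrt T+|E||F|+|Y|^2.$$

By (10), $\int_0^{t_1}|\Omega'_u|\,du\lesssim Mr^2+r+M^2r^2\lesssim r$.

Write the eigenvalues of $V$ as $e^{i\theta_k}$ and let $\theta=\max_k\theta_k$. As $V$ is real, all $\theta_k$ lie in $[-\theta,\theta]$. Initially $\theta\lesssim r$. While $\theta<\pi/2$, we can apply (T2) to $-i\log V$. Thus $\theta$ is locally Lipschitz, and at almost every time $\dot\theta=\operatorname{Im}(v^*\Omega v)$ for a unit vector $v$ with $Vv=e^{i\theta}v$.

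Let $x=Av$, with coordinates $x_k$ in an orthonormal eigenbasis of $V$. Then

$$\tfrac12\operatorname{Im}\big(v^*[A,VAV^\top]v\big)=\operatorname{Im}\big(e^{-i\theta}x^*Vx\big)=\sum_k|x_k|^2\sin(\theta_k-\theta)\le0,$$

because $\theta_k-\theta\in[-\pi,0]$. Therefore $\dot\theta\le|\Omega'|$. So $\theta$ remains $\lesssim r$ and never reaches $\pi/2$. With (16), we get $|O_t-I|\lesssim r$.

**Step 5: decay of the mismatch.** We apply Duhamel's formula to (14) on $[t/2,t]$ and write $O_{t/2}=I+(O_{t/2}-I)$. By (7), (10), and Step 4,

$$2|E_t|=|\delta O_t|\lesssim\varepsilon+\frac r{\sqrt{1+t}}+\int_{t/2}^t\frac{M^2r^2\,du}{(1+u)\sqrt{1+t-u}}\lesssim\frac r{\sqrt{1+t}}.$$

For large $M$, this bound and (15) strictly improve (10). Also, $\Sigma\succeq\frac12I$ keeps $X$ invertible. By continuity, $t_1=T$. ∎

## C Proof of Proposition 5

System (6) is the gradient flow of $g=g_1+g_2$, where

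$$g_1=\tfrac18\|XX^\top-A^2\|^2+\tfrac18\|X^\top X-B^2\|^2,\qquad g_2=\tfrac12\|X^\top Y\|^2+\tfrac14\|YY^\top\|^2-\tfrac14\langle A^2-\gamma I,YY^\top\rangle.$$

Let $\mathcal H_t$ be the Hessian of $g$ along the trajectory. Let $k_t$ be a sufficiently large constant multiple of $\varepsilon^2+|E_t|^2+|F_t|+|Y_t|$. By Prop. 4, we can choose $c_3$ such that $\exp(3\int_0^tk_u\,du)\lesssim\Lambda_t$.

**Step 1: the Hessian.** Consider a direction $a=(H,H')$ in the variables $(X,Y)$. Write $HO^\top=h=h_s+h_a$ with $h_s$ symmetric and $h_a$ antisymmetric. Define

$$\mathcal AH=\tfrac12\big(HX^\top+XH^\top,\ H^\top X+X^\top H\big).$$

After conjugating the second component by $O$, the two components are $\frac12(\{\Sigma,h_s\}\mp[\Sigma,h_a])$. Hence

$$\|\mathcal AH\|^2=\tfrac12\|\{\Sigma,h_s\}\|^2+\tfrac12\|[\Sigma,h_a]\|^2\ge\tfrac12\|h_s\|^2.\tag{17}$$

By (11) and $hh^\top-h^\top h=2[h_a,h_s]$, the second derivative of $g_1$ in direction $H$ is

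$$\|\mathcal AH\|^2+\tfrac12\langle\Xi,hh^\top+h^\top h\rangle+\langle\{S,E\},[h_a,h_s]\rangle.$$

The middle term is $O(|F|+|E|^2)\|H\|^2$. The last term is at most

$$O(|E|)\|h_a\|\|h_s\|\le\tfrac14\|h_s\|^2+O(|E|^2)\|H\|^2$$

in absolute value, and (17) absorbs $\frac14\|h_s\|^2$. This is why the mismatch enters only quadratically.

The second derivative of $g_2$ is

$$\big\langle\Sigma^2-\tfrac12(A^2-\gamma I),H'H'^\top\big\rangle+O(|Y|)\|a\|^2,$$

and its first term is at least $\frac14\|H'\|^2$. Altogether,

$$\langle a,\mathcal H_ta\rangle\ge\tfrac12q_t(a)-k_t\|a\|^2,\qquad q_t(a):=\|\mathcal AH\|^2+\tfrac12\|H'\|^2.\tag{18}$$

Let $s_i$ be the eigenvalues of $\Sigma$, ordered like the $\tilde d_i$. By (17), the form $q_t$ has the eigenvalues $\frac12(s_i-s_j)^2$ for $i<j$, and at most $2nm$ further eigenvalues, all at least $\frac12$. Weyl's inequality gives $|s_i-\tilde d_i|\le\varepsilon+|E|+|F|$, so that

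$$\tfrac12(s_i-s_j)^2+k_t\ge\tfrac14(\tilde d_i-\tilde d_j)^2.$$

Thus, at all times, the eigenvalues of $q_t+k_t\|\cdot\|^2$ dominate one fixed list $(\mu_l)$ term by term. This list consists of the numbers $\frac14(\tilde d_i-\tilde d_j)^2$ for $i<j$ and at most $2nm$ copies of $\frac12$.

**Step 2: singular values of the Jacobian.** Let $\Phi_t$ and $\Psi_t$ be the derivatives of $(X_t,Y_t)$ with respect to $(X_0,Y_0)$ and $(A^2,B^2)$. They solve

$$\dot\Phi=-\mathcal H\Phi,\qquad\dot\Psi=-\mathcal H\Psi+\mathcal B,\qquad\Phi_0=I,\quad\Psi_0=0.$$

Here $\mathcal B(Z_1,Z_2)=\frac12(Z_1X+XZ_2,\ Z_1Y)$ for symmetric $Z_1,Z_2$. Since $\mathcal A^*(Z_1,Z_2)=Z_1X+XZ_2$, every unit vector $a$ satisfies $2\|\mathcal B^*a\|\le\sqrt{q(a)}+|Y|$.

Consider $\mathcal J\mathcal J^*=\sigma_0^2\Phi\Phi^*+\sigma^2\Psi\Psi^*$. By (T2), it has analytic eigenvalues $z_l(t)$ and orthonormal eigenvectors $a_l(t)$, with $z_l(0)=\sigma_0^2$. Put $b_l(t)=q_t(a_l(t))+k_t$. Using (18), $\sigma\|\Psi^*a_l\|\le\sqrt{z_l}$, and $|Y|^2\le k$, we get

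$$\begin{aligned}\dot z_l&=-2z_l\langle a_l,\mathcal Ha_l\rangle+2\sigma^2\langle\mathcal B^*a_l,\Psi^*a_l\rangle\\&\le\big(2k-q(a_l)\big)z_l+\sigma\big(\sqrt{q(a_l)}+|Y|\big)\sqrt{z_l}\\&\le\big(3k-\tfrac12b_l\big)z_l+\sigma^2.\end{aligned}$$

Gronwall's inequality yields

$$z_l(t)\lesssim\Lambda_t\Big(\sigma_0^2e^{-\frac12\int_0^tb_l}+\sigma^2\int_0^te^{-\frac12\int_s^tb_l}\,ds\Big).\tag{19}$$

As $b_l\ge0$ and $\sigma^2t\le\sigma_0^2$, this proves the bound on $|\mathcal J_t|$.

**Step 3: the trace.** At each time $u$, the numbers $b_l(u)$ are the diagonal entries of $q_u+k_u\|\cdot\|^2$ in an orthonormal basis. We apply Jensen's inequality first in time and then to the spectral measure of each basis vector. For $\tau=T-s$, Step 1 gives

$$\sum_le^{-\frac12\int_s^Tb_l}\le\frac1\tau\int_s^T\sum_le^{-\tau b_l(u)/2}\,du\le\sum_le^{-\tau\mu_l/2}.$$

Summing (19) over $l$ and using $\sigma_0^2=\sigma^2T$, we conclude

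$$\|\mathcal J_T\|^2\lesssim\Lambda_T\sum_l\Big(\sigma_0^2e^{-T\mu_l/2}+\sigma^2\int_0^Te^{-\tau\mu_l/2}d\tau\Big)\lesssim\Lambda_T\sum_l\min\Big\{\sigma_0^2,\frac{\sigma^2}{\mu_l}\Big\}.\qquad∎$$

## D Proof of Theorem 1

We use the normalization of Sec. 3 and decrease $c_0\le1$ as needed.

**Step 1: truncation.** We can generate $N_0=GQ+N'(I-\Pi)$, where $G\in\mathbb R^{n\times n}$ and $N',N_p,N_c\in\mathbb R^{n\times m}$ are independent standard Gaussian matrices. Then $X_0=W^*Q^\top+\sigma_0G$. Moreover, $Y_0=(W^*+\sigma_0N')(I-\Pi)$ in case (a), and $Y_0=0$ in case (b).

Define $\tilde D$ by $\tilde D^2=D^2+(m\sigma^2-\gamma)I$. Then $d_i\le\tilde d_i\le2d_i$, $|\tilde D-D|\le m\sigma^2$, and

$$\tfrac12|d_i-d_j|\le|\tilde d_i-\tilde d_j|\le|d_i-d_j|.\tag{20}$$

If $N_1$ denotes the first $n$ columns of $N_p$, then

$$A^2-\tilde D^2=\sigma(DN_1^\top+N_1D)+\sigma^2(N_pN_p^\top-mI),$$

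and similarly for $B^2$. By (T3) and $\sigma\sqrt m\le1$, the following event $\mathcal E$ has probability $1-O(e^{-n/2})$:

$$|G|\le3\sqrt n,\qquad|N'|,|N_p|,|N_c|\le3\sqrt m,\qquad|A^2-\tilde D^2|,\ |B^2-\tilde D^2|\le c_4\sigma\sqrt n.$$

We modify the inputs of (6) outside $\mathcal E$. First, we replace $G,N',N_p,N_c$ by their Frobenius-nearest points in the above operator norm balls. Next, we compute $Q,X_0,Y_0,A^2,B^2$ by the same formulas as before. Finally, we replace $A^2-\tilde D^2$ and $B^2-\tilde D^2$ by their nearest points in the last ball. These projections truncate singular values. They are 1-Lipschitz, preserve symmetry, and commute with orthogonal transformations. From now on, $X_t,Y_t,O_t,E_t$ refer to the modified inputs.

By (T1), $|Q-[I\ \ 0]|\lesssim\sigma\sqrt m$. The modified inputs therefore always satisfy the assumptions of Prop. 4, with $\varepsilon\asymp\sigma\sqrt n$ and $r\asymp\rho$. In particular,

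$$|\Sigma_t-\tilde D|+|Y_t|\lesssim r(1+t)^{-1/2}\qquad(t\le T).\tag{21}$$

Again by (T1), and since $\sigma\le\sigma_0$, the map

$$(G,N',N_p,N_c)\mapsto(X_0/\sigma_0,\ Y_0/\sigma_0,\ A^2/\sigma,\ B^2/\sigma)\tag{22}$$

is $O(1)$-Lipschitz in the Frobenius norm.

**Step 2: reduction to a centered matrix.** Let $K_t=\frac12(O_t-O_t^\top)$. The eigenangles of $O_t$ lie in $[-\pi/2,\pi/2]$, where $|e^{i\theta}-1|\le\sqrt2|\sin\theta|$. Hence $O_t-I$ is at most $\sqrt2$ times as large as $K_t$ in either norm.

Let $\Theta$ be an $n\times n$ diagonal sign matrix. Replace $G$ by $\Theta G\Theta$, and each $N\in\{N',N_p,N_c\}$ by $\Theta N(\Theta\oplus I)$. This preserves their joint law and turns $O_t$ into $\Theta O_t\Theta$. Thus $\mathbb EO_t$ is diagonal, and $\mathbb EK_t=0$.

On $\mathcal E$ we have

$$W(T)-W^*=D(O_T-I)Q+(\Sigma_T-D)O_TQ+D(Q-[I\ \ 0])+Y_T.$$

The last three terms have rank at most $n$. By (21) and $r/\sqrt T\lesssim\sigma\sqrt m$, their operator norms are $\lesssim\sigma\sqrt m$. So $\|W(T)-W^*\|^2\lesssim\|K_T\|^2+\sigma^2nm$ on $\mathcal E$.

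To handle the complement, note that the top singular value in (3) decreases whenever its square exceeds $\frac12(|P|+|C|)$. Hence $|W(T)|^2\le|W(0)|^2+|P|+|C|$, and $\mathbb E|W(T)|^4\lesssim1$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $O(ne^{-n/4})$ to the risk. Therefore

$$\mathbb E\|W(T)-W^*\|^2\lesssim\mathbb E\|K_T\|^2+\sigma^2nm+e^{-n/5}.\tag{23}$$

**Step 3: arbitrary spectra.** The matrix $K_t$ is obtained by composing (22), the flow, and a map that is $O(1)$-Lipschitz by (T1). In either norm, its Jacobian is thus bounded by a constant times that of $\mathcal J_t$ almost everywhere. The Poincaré inequality (T3), Prop. 5, and (20) give

$$\mathbb E\|K_T\|^2\lesssim\mathbb E\|\mathcal J_T\|^2\lesssim R\;\mathbb E\Lambda_T.\tag{24}$$

Let $\ell=L\eta=d_1-d_n+\eta$. Then $\ell\le\kappa$, $\ell^2T=L^2$, and $\varepsilon\le r\ell$. Since $[\tilde D,O]=[\tilde D-\tilde d_nI,\,O-I]$, we have

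$$2|E_t|\le|[\tilde D,O_t]|+2\varepsilon\lesssim r\ell.$$

Together with Prop. 4, this gives $|E_t|^2\lesssim\rho^2\min\{\ell^2,1/t\}$. Hence, for some $c_1$ and all values of the noise,

$$\Lambda_t\lesssim\max\{1,\ell^2t\}^{c_1\rho^2/2}\qquad(t\le T).\tag{25}$$

Eqs. (23)–(25) prove the first claim.

**Step 4: regular spectra.** It remains to show $\mathbb E\Lambda_T\lesssim1$. We use (25) to prove that $|O_t-I|$ decays with high probability, and then restart Prop. 4. We may assume $c_1\rho^2\le1/6$. Regularity implies $L\le\kappa n$, since some interval contains a singular value.

Fix $s\in\{1,2,4,\dots\}$ with $s\le L^2$. Put $t=s/\ell^2\le T$ and $h=\ell s^{-1/3}\ge\eta$. Group the indices according to a partition of the range of the $\tilde d_i$ into consecutive intervals of length $h$. There are at most $2s^{1/3}$ groups. By (20) and regularity, each has at most $N=3\kappa ns^{-1/3}$ members.

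By Prop. 5 and (25), $K_t$ is a centered function of the Gaussian variables with Lipschitz constant $\lesssim\sigma_0s^{1/24}$. For a block of $K_t$ given by two groups, apply (T3) with $u=4\sqrt N$ to the bilinear forms on two $\frac14$-nets of the unit spheres. There are at most $9^{2N}$ such forms. So, except with probability $e^{-N}$, the block has operator norm

$$\lesssim\sigma_0s^{1/24}\sqrt N\lesssim rs^{-1/8}.$$

Let $\mathcal G$ be the event that this holds for all $s$ and all blocks given by equal or adjacent groups. Since $N\ge L^{1/3}$,

$$\mathbb P(\mathcal G^c)\lesssim L^{2/3}\exp(-L^{1/3}).\tag{26}$$

On $\mathcal G$, the block tridiagonal part $K_t'$ of $K_t$ satisfies $|K_t'|\lesssim rs^{-1/8}$.

Choose a smooth function $\varphi(x)=\int\hat\varphi(u)e^{iux}du$ with support in $[-1,1]$ and $\varphi(0)=1$. The map

$$\mathcal MZ=\int\hat\varphi(u)\,e^{iu\tilde D/h}Ze^{-iu\tilde D/h}\,du$$

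multiplies the entry $(i,j)$ by $\varphi((\tilde d_i-\tilde d_j)/h)$, so $\mathcal MK_t=\mathcal MK_t'$. The integral shows that $|\mathcal MZ|\lesssim|Z|$ and $|Z-\mathcal MZ|\lesssim|[\tilde D,Z]|/h$. Moreover, $|[\tilde D,K_t]|\le2|E_t|+2\varepsilon\lesssim r/\sqrt t$. On $\mathcal G$, we obtain

$$|K_t|\lesssim rs^{-1/8}+\frac r{h\sqrt t}=rs^{-1/8}+rs^{-1/6}.$$

With (21) and Step 2, this gives $|X_t-\tilde D|+|Y_t|\lesssim rs^{-1/8}$.

We now restart Prop. 4 at time $t$, with horizon $1+3t$ and with

$$r'=|X_t-\tilde D|+|Y_t|+\varepsilon\sqrt{1+3t}\lesssim r.$$

Since $t\ge\kappa^{-2}$, it yields

$$\int_{2t}^{4t}|E_u|^2du\lesssim r'^2\lesssim r^2s^{-1/4}+\varepsilon^2t.$$

As $s$ varies, these intervals cover all times between $2/\ell^2$ and $T$. Earlier times contribute $O(r^2)$ by Step 3. Summing both geometric series gives $\int_0^T|E_u|^2du\lesssim r^2+\varepsilon^2T\lesssim1$.

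So $\Lambda_T\lesssim1$ on $\mathcal G$, while $\Lambda_T\lesssim L^{1/6}$ always. By (26), $\mathbb E\Lambda_T\lesssim1$. ∎

## E Proof of Theorem 2

Let $\bar D=[D\ \ 0]$. Projecting $\widehat W$ onto the Frobenius ball of radius $\|D\|$ does not increase its error, so we may assume that it is bounded. Average over Haar-distributed orthogonal matrices $U$ and $V$:

$$\overline W(W_0,P,C)=\int U^\top\,\widehat W(UW_0V^\top,UPU^\top,VCV^\top)\,V\,dU\,dV.$$

This estimator is equivariant. By Jensen's inequality, its risk at $\bar D$ is at most the supremum in the theorem. Its mean at $\bar D$ is invariant under all sign changes of rows and columns that fix $\bar D$. The mean therefore has the form $\bar M=[\operatorname{diag}(\mu_i)\ \ 0]$.

Fix $i\le n$ and $j\ne i$. Let $V_\phi$ be the rotation by the angle $\phi$ in the coordinate plane $(i,j)$ of $\mathbb R^m$. Under the network $\bar DV_\phi$, the mean of $\overline W$ is $\bar MV_\phi$. Its entry $(i,j)$ has derivative $\pm\mu_i$ at $\phi=0$.

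Let $U_\phi$ be the upper left $n\times n$ block of $V_\phi^\top$ if $j\le n$, and let $U_\phi=I$ otherwise. The law of $P$ is unaffected by right rotations of the network, and the law of $C$ by left rotations. We can thus generate the data under $\bar DV_\phi$ from the three Gaussian matrices

$$\bar DV_\phi+\sigma_0N_0,\qquad\bar D+\sigma N_p,\qquad U_\phi\bar DV_\phi+\sigma N_c.$$

At $\phi=0$, the derivatives of their means have squared norms $d_i^2+d_j^2$, zero, and at most $2(d_i-d_j)^2$. The Fisher information of this family is therefore at most $I_{ij}$. The Cramér–Rao inequality gives $\operatorname{Var}(\overline W_{ij})\ge\mu_i^2/I_{ij}$. Summing over the entries and minimizing over each $\mu_i$,

$$\mathbb E\|\overline W-\bar D\|^2\ge\sum_i\big((d_i-\mu_i)^2+\mu_i^2\zeta_i\big)\ge\sum_i\frac{d_i^2\zeta_i}{1+\zeta_i}.$$

Under (5), $\zeta_i\le(n\sigma_0^2+m\sigma^2)/d_n^2\le1$. Furthermore, for all $n(m-1)$ pairs $(i,j)$,

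$$\frac{d_i^2}{I_{ij}}\gtrsim\sigma_0^2\min\Big\{1,\frac{\eta^2}{(d_i-d_j)^2}\Big\}\gtrsim\sigma^2.$$

The lower bound therefore dominates both terms of (4) up to a constant. ∎

## F Proof of Theorem 3

Almost surely, $P$ has eigenvalues $\alpha_1>\dots>\alpha_n$, and $C$ has eigenvalues $\beta_1>\dots>\beta_n>0=\beta_{n+1}=\dots=\beta_m$. Moreover, $\alpha_i-\alpha_k\ne\beta_j-\beta_l$ whenever $i\ne k$, because $P$ has a density and is independent of $C$. Let $u_i$ and $v_j$ be corresponding orthonormal eigenvectors, and let $\mathcal D=\operatorname{span}\{u_iv_i^\top:i\le n\}$.

**Critical points.** Let $W$ be a critical point. Multiplying the stationarity equation by $W^\top$ shows that $PWW^\top$ is symmetric. Hence $WW^\top$ commutes with $P$, and the vectors $x_i=W^\top u_i$ are orthogonal. Stationarity also gives

$$Cx_i=(2\|x_i\|^2+2\gamma-\alpha_i)x_i.$$

For a suitable basis of $\ker C$, we can therefore write $W=\sum_iw_iu_iv_{\pi(i)}^\top$ with $\pi$ injective. Each nonzero weight satisfies $w_i^2=\frac12(\alpha_i+\beta_{\pi(i)})-\gamma$. So the nonzero $w_i^2$ are distinct.

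Now suppose that the Hessian at $W$ is positive semi-definite. Rotating $W$ from the left by an angle $\phi$ in the plane of $u_i,u_k$ changes $f$ by

$$\tfrac14(\alpha_i-\alpha_k)(w_i^2-w_k^2)\sin^2\phi.$$

Hence $w_1^2\ge\dots\ge w_n^2$. Likewise, right rotations give $(\beta_j-\beta_l)(y_j-y_l)\ge0$ for $y_j=\|Wv_j\|^2$. At most $n$ of the $y_j$ are nonzero. Thus $y_j=0$ for $j>n$, and $y_1\ge\dots\ge y_n$. By distinctness, $\pi(i)=i$ whenever $w_i\ne0$, so $W\in\mathcal D$.

On $\mathcal D$, up to a constant,

$$f=\sum_i\big(\tfrac14w_i^4-\tfrac12h_iw_i^2\big),\qquad h_i=\tfrac12(\alpha_i+\beta_i)-\gamma.$$

The first- and second-order conditions force $w_i^2=\max\{h_i,0\}$. All critical points with positive semi-definite Hessian therefore have the same value. A global minimizer exists by coercivity, so they are exactly the global minimizers, and $\mathcal S\subset\mathcal D$.

**Convergence.** Given $P$ and $C$, the matrix $W_0$ has a density. So (T4) proves the claim for initialization (a). For (b), we apply (T4) on the invariant subspace $\{W:W=W\Pi\}$. There, $y_j=0$ for $j>n$ holds automatically, and all other variations used above stay in the subspace.

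**Distance to the truth.** Let $W^*=[D\ \ 0]$, $a_{ik}=\mathbb Eu_i(k)^2$, and $b_{ik}=\mathbb Ev_i(k)^2$. Sign symmetry gives $\mathbb Eu_i(k)u_i(l)=0$ for $k\ne l$. Since $P$ and $C$ are independent, the orthogonal projection of $W^*$ onto $\mathcal D$ has expected squared norm

$$\sum_i\mathbb E(u_i^\top W^*v_i)^2=\sum_kd_k^2\sum_ia_{ik}b_{ik}\le d_1^2\sum_k\max_ia_{ik}.\tag{27}$$

Suppose $|d_k-d_l|\le\sigma$. Exchanging $d_k$ and $d_l$ changes the law of $W^*+\sigma N_p$ by a likelihood ratio with second moment $\exp(2(d_k-d_l)^2/\sigma^2)\le e^2$. Under the new law, $u_i(l)^2$ has mean $a_{ik}$. By Cauchy–Schwarz,

$$a_{ik}^2\le e^2\,\mathbb Eu_i(l)^4\le e^2a_{il}.$$

Let $\nu_k$ be the number of such indices $l$. Since $\sum_la_{il}=1$, we get $a_{ik}\le e/\sqrt{\nu_k}$.

Partition $[d_n,d_1]$ into at most $1+(d_1-d_n)/\sigma$ intervals of length at most $\sigma$. Each interval contributes at most one to $\sum_k1/\nu_k$. By Cauchy–Schwarz, (27) is thus at most

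$$e\,d_1^2\sqrt{n\big(1+(d_1-d_n)/\sigma\big)}.$$

Pythagoras' theorem and $\|W^*\|^2\ge nd_n^2$ complete the proof. ∎

## G Proof of Corollary 6

For a $\kappa$-regular spectrum with $L\le n/2$, we have

$$R\asymp\sigma^2nm+\sigma_0^2n^2/L.\tag{28}$$

For the upper bound, each $d_i$ has $O(n/L)$ singular values at distance between $k\eta$ and $(k+1)\eta$, and $\sum_{k\ge1} k^{-2}$ converges. For the lower bound, at most $L$ intervals of length $\eta$ cover the spectrum. So at least $n^2/(2L)-n/2\ge n^2/(4L)$ pairs share an interval.

We use eigenvalue rigidity [5, Thm. 2.10]. It implies that, with probability tending to one, all $d_i^2/\sqrt{nm}$ lie within $n^{-1/2}$ of the corresponding Marchenko–Pastur quantiles. For $m\ge2n$, this law has a uniformly bounded density on the interval with endpoints $(\sqrt m\pm\sqrt n)^2/\sqrt{nm}$. Hence

$$d_1\le6d_n,\qquad d_n\asymp\sqrt m,\qquad d_1-d_n\asymp\sqrt n.$$

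Moreover, every interval of length $x\sqrt n$ with $x\ge n^{-1/2}$ contains $O(xn)$ singular values.

It follows that $\rho\asymp\rho_0$, $\eta\asymp\sqrt n\,\sigma/\rho_0$, and $L\asymp\rho_0/\sigma=o(\sqrt n)$. So (5) holds, and the spectrum is $\kappa$-regular for an absolute $\kappa$. By (28), $R\asymp nm\,\sigma\rho_0$, which dominates $d_n^2e^{-n/5}$.

Since $\|W^*\|^2\asymp nm$, Thms. 1 and 2 give the first claim and its minimax optimality. Thm. 3 gives the second, because $(d_1-d_n)/(n\sigma)\asymp1/(\sigma\sqrt n)\to0$. ∎
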